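\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Zp}{Z_{\mathrm p}}
\newcommand{\pip}{\pi_{\mathrm p}}
\newcommand{\pid}{\pi_{\mathrm d}}

\title{A Dichotomy for Four-State Models with Nonnegative Duals,\\
with Applications to the Ashkin--Teller Model}
\author{Claude}
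\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the complexity of approximating the partition function of every
homogeneous zero-field model on a group of order four whose primal and dual
normal factor graphs both define probability distributions. Besides the products
of two Ising models, there is one further tractable family: the isotropic
Ashkin--Teller model with a negative four-spin coupling. For this family we give
a Markov chain that mixes in $O(nm\log(m/\varepsilon))$ steps on every graph with
$n$ vertices and $m$ edges, uniformly in the couplings. It yields samples in both
domains and a fully polynomial randomized approximation scheme. Every remaining
model is \#BIS-hard. In particular, an arbitrarily small positive four-spin
coupling causes hardness, and so does an arbitrarily small difference between two
interacting layers. The algorithm rests on exchanging the two layers along cycles
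of the dual model. The hardness proof amplifies a weak attraction between the
layers into a first-order phase transition.
\end{abstract}

\section{Introduction}

The marginal probabilities and the partition function of a graphical model are
sums with exponentially many terms, and in general one can only hope to
approximate them. When the alphabet is an abelian group, there are two domains in
which to try. The normal factor graph (NFG) of the model has a dual, whose factors
are the Fourier transforms of the original ones, and the two partition functions
agree up to a known constant \citep{Forney,AM}. \citet{Mol} showed that the
marginals of the two models also determine each other through local mappings. An
efficient algorithm in either domain therefore serves both.

This raises the question of which models have such an algorithm. The guarantee
invoked by \citet{Mol} is that of \citet{JS} for the ferromagnetic Ising model,
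which holds on all graphs and at all temperatures. For non-binary models his
evidence is numerical. In this paper we answer the question for alphabets of size
at most four, whenever the factors are nonnegative in both domains. Sizes two and
three give only the Ising model and the three-state Potts model. Size four gives
the three-parameter model of \citet{AT}, which consists of two interacting Ising
layers. We prove that it has a fully polynomial randomized approximation scheme
(FPRAS) if the layers are independent, or if they are identical and repel each
other. In all other cases it is \#BIS-hard, that is, at least as hard to
approximate as the number of independent sets in a bipartite graph.

To our knowledge, the only cases of this classification known before were the
products of Ising models, and the Potts model, which is \#BIS-hard by
\citet{GJ}. We also know of no earlier FPRAS, valid on all graphs, for a
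nontrivial model on a finite group that is not a product of Ising models. The
existing evidence pointed the other way. For example, every nontrivial model whose
interaction is the adjacency matrix of a connected graph is \#BIS-hard
\citep{GGJ}. Algorithms that use the dual domain are known for the Potts model at
low temperature on suitable graphs \citep{HPR}. For continuous alphabets they are
known for Gaussian models \citep{KM} and for the XY model
\citep[Appendix~A]{Miao}.

Our algorithm uses the two-layer random-cluster representation of \citet{WD} and
\citet{SS}, whose correlation inequalities were developed by \citet{CM} and
\citet{PV}. Its analysis builds on two treatments of the Ising model. From
\citet{GuoJ} we take the lifting of nearly even subgraphs to clusters, which is
based on the coupling of \citet{GrJ}. From \citet{FGZ} we take the scheme of
deriving rapid mixing from a covariance bound between an increasing function and
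one linear statistic, proved by unwinding cycles. Those proofs exchange a cycle
between two independent copies of the model, which does not preserve the weight
once the layers interact. We instead exchange cycles between the two layers of a
single copy. This controls only the difference between the layers. When they
repel, however, the dynamics is monotone for the order that increases one layer
and decreases the other, and that difference then controls the distance to
equilibrium.

Our hardness proof follows \citet{GJ} in turning a first-order phase transition
into a many-body interaction. The difficulty is to produce such a transition from
an arbitrarily weak attraction. Renormalization group calculations predict one
\citep{Aharony,Rudnick}. We obtain it rigorously, on specially constructed
graphs, by combining an extremal argument with the mean-field construction of
\citet{SG}.

Sections~\ref{sec:primal} and~\ref{sec:dual} describe the primal and dual models
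and state the results. Section~\ref{sec:rep} introduces the two-layer
representation and its mappings to both domains. The algorithm is analyzed in
Section~\ref{sec:alg}, and hardness is proved in Section~\ref{sec:hard}.
Section~\ref{sec:ext} treats two related models. Appendix~A contains a cumulant
calculation.

\section{The Primal Model}
\label{sec:primal}

Let $\G=(\VV,\EE)$ be a finite simple graph with $n$ vertices and $m\ge1$
arbitrarily oriented edges, and let $\calA$ be a finite abelian group. Given
factors $\psi_e\colon\calA\to\R_{\ge0}$, the primal probability mass function
(PMF) is
\begin{equation}\label{eq:primal}
\pip(x)=\frac1{\Zp}\prod_{e=(u,v)\in\EE}\psi_e(x_u-x_v),\qquad x\in\calA^{\VV}.
\end{equation}
An external field is represented by edges to one additional vertex, whose value
can be fixed by translation invariance. We normalize $\psi_e(0)=1$ and assume
$\psi_e(y)=\psi_e(-y)$.

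Suppose $|\calA|=4$. If $\calA=(\ZZ/2\ZZ)^2$, we write its elements as pairs
$s=(\sigma,\tau)\in\{\pm1\}^2$ and call $\sigma$ and $\tau$ the two
\emph{layers}. A factor is then a function
\begin{equation}\label{eq:factor}
\psi(s,s')=\begin{cases}
1,&\sigma=\sigma',\ \tau=\tau',\\
a,&\sigma=\sigma',\ \tau\ne\tau',\\
a',&\sigma\ne\sigma',\ \tau=\tau',\\
b,&\sigma\ne\sigma',\ \tau\ne\tau'.
\end{cases}
\end{equation}
If $\calA=\ZZ/4\ZZ$, we send $0,1,2,3$ to $(+,+),(+,-),(-,-),(-,+)$. This gives
(\ref{eq:factor}) with $a=a'=\psi(1)$ and $b=\psi(2)$. Every permutation of the
three nonzero elements of $(\ZZ/2\ZZ)^2$ is an automorphism. Hence, when all edges
carry the same factor, we may assume $a\ge a'\ge b$.

\subsection{Examples from Statistical Physics}

\begin{itemize}
\item \textbf{Two Ising models.} The layers are independent if $b=aa'$. The
four-state clock model is the special case $a=a'$, $b=a^2$.
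\item \textbf{The four-state Potts model.} Here $a=a'=b$.
\item \textbf{The isotropic Ashkin--Teller model.} Here
\begin{equation}\label{eq:AT}
\psi(s,s')\propto\exp\big(J(\sigma\sigma'+\tau\tau')+U\sigma\sigma'\tau\tau'\big),
\end{equation}
so that $a=a'=\ee^{-2J-2U}$ and $b=\ee^{-4J}$. The layers \emph{attract} if $U>0$,
that is, if $b>a^2$. They \emph{repel} if $U<0$.
\end{itemize}

\section{The Dual Model and the Dichotomy}
\label{sec:dual}

Let $\tilde\psi_e$ be the discrete Fourier transform (DFT) of $\psi_e$. The
configurations of the dual NFG are the $\calA$-valued flows on $\G$, that is, the
vectors $\tilde y\in\calA^{\EE}$ with zero divergence at every vertex. We call a
factor \emph{doubly nonnegative} if $\psi\ge0$ and $\tilde\psi\ge0$. This implies
$\psi\le\psi(0)=1$. For such factors
\begin{equation}\label{eq:dual}
\pid(\tilde y)\propto\prod_{e\in\EE}\tilde\psi_e(\tilde y_e)
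\end{equation}
is a PMF on flows.

For either group of order four, the values of the DFT of (\ref{eq:factor}) are
$\tilde\psi(0)=1+a+a'+b$ and $\tilde\psi(0)\rho_i$ for $i=1,2,3$, where
\[
\rho_1=\frac{1+a-a'-b}{\tilde\psi(0)},\qquad
\rho_2=\frac{1-a+a'-b}{\tilde\psi(0)},\qquad
\rho_3=\frac{1-a-a'+b}{\tilde\psi(0)}.
\]
One checks that
\begin{equation}\label{eq:rho}
\psi(s,s')=\frac{\tilde\psi(0)}4
\big(1+\rho_1\sigma\sigma'+\rho_2\tau\tau'+\rho_3\sigma\sigma'\tau\tau'\big),
\qquad
\rho_3-\rho_1\rho_2=\frac{4(b-aa')}{\tilde\psi(0)^2}.
\end{equation}
If $1\ge a\ge a'\ge b\ge0$, then $1\ge\rho_1\ge\rho_2\ge\rho_3$, and the factor is
doubly nonnegative exactly when $1+b\ge a+a'$.

An FPRAS approximates $\Zp$ within relative error $\varepsilon$, with probability
at least $3/4$, in time polynomial in the input size and $1/\varepsilon$. Hardness
refers to approximation-preserving reductions.

\begin{theorem}\label{thm:dich}
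Fix a doubly nonnegative factor $\psi$ on a group of order four, with rational
values $1\ge a\ge a'\ge b\ge0$. Consider the problem of approximating $\Zp$ on an
input graph whose edges all carry $\psi$. If
\[
b=aa',\qquad\text{or}\qquad a=a'\ \text{ and }\ b<a^2,
\]
then the problem has an FPRAS. Otherwise it is \#BIS-hard.
\end{theorem}

For the model (\ref{eq:AT}) with $J>0$, the dual is nonnegative when
$\tanh U\ge-\tanh^2J$. In this range there is thus an FPRAS for $U\le0$, and the
problem is \#BIS-hard for every $U>0$.

The algorithm does not require the model to be homogeneous. Let
\[
\calT=\big\{(a,b):\ 0\le a\le1,\ \ \max(0,2a-1)\le b\le a^2\big\}.
\]

\begin{theorem}\label{thm:alg}
Let the input be a graph $\G$ together with a factor (\ref{eq:factor}) on each
edge $e$, with rational values such that $a_e=a'_e$ and $(a_e,b_e)\in\calT$. Then
$\Zp$ has an FPRAS. For either group of order four, both $\pip$ and $\pid$ can be
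sampled within total variation distance $\varepsilon$ using
$\lceil3nm\ln(2m/\varepsilon)\rceil$ steps of a Markov chain. Each step requires
two connectivity tests.
\end{theorem}

In particular, all marginal probabilities in both domains can be estimated within
additive error $\varepsilon$ in polynomial time.

\section{A Two-Layer Representation and Its Mappings}
\label{sec:rep}

In this section and the next, the factors are as in Theorem~\ref{thm:alg}. Give
each edge a state $(i,j)\in\{0,1\}^2$, with weights
\[
w_e(0,0)=b_e,\qquad w_e(1,0)=w_e(0,1)=a_e-b_e,\qquad w_e(1,1)=1-2a_e+b_e.
\]
These are nonnegative and sum to one. They satisfy
\begin{equation}\label{eq:repel}
w_e(0,0)w_e(1,1)-w_e(1,0)w_e(0,1)=b_e-a_e^2\le0 .
\end{equation}
Let $\Omega$ be the product of the supports of the $w_e$. We identify
$\omega\in\Omega$ with the pair $(A,B)$, where $A$ is the set of edges with $i=1$
and $B$ is the set of edges with $j=1$. Let $k(A)$ be the number of components of
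$(\VV,A)$, and define
\begin{equation}\label{eq:mu}
\mu(\omega)=\frac1{\Zp}\,2^{k(A)+k(B)}\prod_{e\in\EE}w_e(\omega_e).
\end{equation}

For $\eta\subseteq\EE$, let $\partial\eta$ be its set of odd-degree vertices, and
call $\eta$ \emph{even} if $\partial\eta=\emptyset$. The incidence matrix of
$(\VV,A)$ has rank $n-k(A)$ over the binary field. Hence, for $Q\subseteq\VV$,
\begin{equation}\label{eq:count}
\big|\{\eta\subseteq A:\partial\eta=Q\}\big|\le2^{|A|-n+k(A)},
\quad\text{with equality for }Q=\emptyset .
\end{equation}
For every even set $D$ we fix a decomposition into edge-disjoint directed simple
cycles, by a deterministic greedy rule. Let $c_D$ be the integer flow that sends
one unit around each of these cycles.

\begin{proposition}\label{prop:map}
The function $\mu$ is a PMF. Let $(A,B)$ have law $\mu$.
\begin{enumerate}
\item[(i)] Give each component of $A$ a uniform sign $\sigma$, and each component
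of $B$ a uniform sign $\tau$, all independently. The result has law $\pip$.
\item[(ii)] Choose even sets $\eta\subseteq A$ and $\zeta\subseteq B$ uniformly and
independently. Then $(\one_\eta,\one_\zeta)$ has law $\pid$ for
$\calA=(\ZZ/2\ZZ)^2$, and $c_{\eta\triangle\zeta}+2\cdot\one_\eta$ has law $\pid$
for $\calA=\ZZ/4\ZZ$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have
$\psi_e(s,s')=\sum_{i,j}w_e(i,j)\one[\sigma=\sigma']^i\,\one[\tau=\tau']^j$.
Expanding the product in (\ref{eq:primal}) gives a joint PMF of the spins and
$\omega$. Exactly $2^{k(A)+k(B)}$ spin configurations are compatible with
$\omega$, and they have equal weight. So the marginal of $\omega$ is $\mu$, and
(i) follows.

By (\ref{eq:count}), the probability of a pair $(\eta,\zeta)$ of even sets is
proportional to
\[
\sum_{A\supseteq\eta,\ B\supseteq\zeta}2^{-|A|-|B|}\prod_ew_e(\omega_e).
\]
This sum factorizes. An edge contributes $(1+2a_e+b_e)/4$, $(1-b_e)/4$ or
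$(1-2a_e+b_e)/4$ according as it lies in none, one or both of $\eta$ and $\zeta$.
These are the values of $\tilde\psi_e/4$, which proves (ii) for $(\ZZ/2\ZZ)^2$.

A flow modulo four is odd on an even set $D$, and it can be written uniquely as
$c_D+2\cdot\one_\eta$ with $\eta$ even. Put $\zeta=\eta\triangle D$. The flow equals
$0$, $\pm1$ or $2$ according as the edge lies in none, one or both of $\eta$ and
$\zeta$. This bijection preserves the weights.
\end{proof}

It therefore suffices to sample from $\mu$.

\section{Details of the Algorithm}
\label{sec:alg}

Let $P$ be the heat-bath chain for $\mu$. It picks a uniform edge $e$ and
resamples both bits of $\omega_e$ given the other edges. The conditional law is
\begin{equation}\label{eq:cond}
p(i,j)\propto w_e(i,j)\,z_A^{\,i}\,z_B^{\,j},
\end{equation}
where $z_A=1$ if the ends of $e$ are connected in $A\setminus\{e\}$ and $z_A=1/2$
otherwise, and likewise for $z_B$. The operator $P$ is self-adjoint for
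$\langle f,f'\rangle=\E_\mu[ff']$. Writing $\Cov_e$ for the covariance under
(\ref{eq:cond}), we have
\begin{equation}\label{eq:dir}
\langle f,(I-P)f'\rangle=\frac1m\sum_{e}\E_\mu\Cov_e(f,f').
\end{equation}

\subsection{Monotonicity}

Order $\Omega$ by declaring $(A,B)\le(A',B')$ if $A\subseteq A'$ and
$B\supseteq B'$. If $a_e\in\{0,1\}$, the edge $e$ has only one state. Otherwise
$w_e(1,0)\ge a_e-a_e^2>0$. Hence $\Omega$ has a largest element, which we denote
by $\top$.

\begin{proposition}\label{prop:mono}
Steps of $P$ from $\omega\le\omega'$ can be coupled so that the order is
preserved. In particular, $P$ maps increasing functions to increasing functions.
\end{proposition}

\begin{proof}
Update the same edge $e$ in both configurations. We may assume $0<a_e<1$. Passing
from $\omega$ to $\omega'$ can only raise $z_A$ and lower $z_B$. Raising $z_A$ in
(\ref{eq:cond}) increases the probability of $i=1$ and does not change the law of
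$j$ given $i$. By (\ref{eq:repel}),
\[
p(j=1\mid i=1)\le p(j=1\mid i=0).
\]
So the old and new laws can be coupled in such a way that $i$ does not decrease
and $j$ does not increase. Lowering $z_B$ has the same effect, by the same argument
with the layers interchanged. Compose the two couplings.
\end{proof}

\subsection{Exchanging the Layers in the Dual Domain}

For $F\subseteq\EE$, let $\omega^F$ be obtained from $\omega$ by exchanging the two
bits of every edge in $F$. We write $\omega^e$ for $\omega^{\{e\}}$. Define the
\emph{imbalance}
\[
g(\omega)=|A|-|B|=\sum_eg_e(\omega),\qquad g_e=\one[e\in A]-\one[e\in B].
\]
The full exchange $\omega\mapsto\omega^{\EE}$ preserves $\mu$, commutes with $P$
and negates $g$. Thus $\E_\mu g=0$. The next proposition is a quantitative form of
this symmetry.

\begin{proposition}\label{prop:exch}
For every $f\colon\Omega\to\R$,
\[
|\langle f,g\rangle|\le n\sum_{e\in\EE}\E_\mu\big|f(\omega)-f(\omega^e)\big| .
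\]
\end{proposition}

\begin{proof}
For $Q\subseteq\VV$, let $\Xi_Q$ be the set of tuples $\xi=(A,B,\eta,\zeta)$ with
$(A,B)\in\Omega$, $\eta\subseteq A$, $\zeta\subseteq B$ and
$\partial\eta=\partial\zeta=Q$. The set $D(\xi)=\eta\triangle\zeta$ is even. We
regard functions of $\omega=(A,B)$ as functions of $\xi$, and put
\[
W(\xi)=\frac{4^n}{\Zp}\,2^{-|A|-|B|}\prod_ew_e(\omega_e).
\]
By (\ref{eq:mu}) and (\ref{eq:count}), every function $f'\ge0$ on $\Omega$ satisfies
\begin{equation}\label{eq:lift}
\sum_{\xi\in\Xi_Q}W(\xi)f'(\xi)\le\E_\mu f'.
\end{equation}
For $Q=\emptyset$ equality holds, for $f'$ of any sign.

Let $\xi^F$ be obtained by exchanging $A$ with $B$, and $\eta$ with $\zeta$, on the
edges of $F$. This involution preserves $D$. It also preserves $W$, because
$w_e(1,0)=w_e(0,1)$. It replaces $\eta$ and $\zeta$ by their symmetric differences
with $F\cap D$. Therefore
\begin{equation}\label{eq:bdry}
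\xi\in\Xi_\emptyset\quad\Longrightarrow\quad\xi^F\in\Xi_{\partial(F\cap D(\xi))}.
\end{equation}

For $e\in D=D(\xi)$, let $C=C(D,e)$ be the cycle through $e$ in the fixed
decomposition of $D$. For $e\notin D$, let $C=\{e\}$. By (\ref{eq:bdry}), the map
$\xi\mapsto\xi^{C(D,e)}$ is a weight-preserving involution of $\Xi_\emptyset$. It
negates $g_e$, so
\[
2\langle f,g_e\rangle=\sum_{\xi\in\Xi_\emptyset}W(\xi)\,g_e(\xi)\,\big(f(\xi)-f(\xi^{C})\big).
\]
We exchange the edges of $C$ one at a time, in cyclic order, starting from $e$.
For $e'\in C$, let $F(e,e')$ be the set of edges exchanged before $e'$. Write
$d_{e'}(\omega)=|f(\omega)-f(\omega^{e'})|$. Since $|g_e|\le1$, the triangle
inequality gives
\begin{equation}\label{eq:tele}
2|\langle f,g\rangle|\le\sum_{e'\in\EE}\ \sum_{\xi\in\Xi_\emptyset}\ \sum_{e\in C(D(\xi),e')}
W\big(\xi^{F(e,e')}\big)\,d_{e'}\big(\xi^{F(e,e')}\big).
\end{equation}

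Fix $e'$ and consider the map $(\xi,e)\mapsto\xi'=\xi^{F(e,e')}$. By
(\ref{eq:bdry}), $\xi'\in\Xi_Q$, where $Q$ is empty if $e=e'$, and otherwise
consists of the initial vertices of $e$ and $e'$ on the directed cycle. The map is
injective. Indeed, $\xi'$ determines $D$, and hence the cycle through $e'$. This
cycle is simple, so $Q$ determines $e$, and then $\xi=(\xi')^{F(e,e')}$.

The set $Q$ is empty or is a pair containing an end of $e'$, so it has at most
$2n$ possible values. By (\ref{eq:lift}), the two inner sums in (\ref{eq:tele}) add
up to at most $2n\E_\mu d_{e'}$.
\end{proof}

\subsection{The Mixing Time}

\begin{proposition}\label{prop:mix}
For all $\omega\in\Omega$ and $t\ge0$,
\[
\|P^t(\omega,\cdot)-\mu\|_{\mathrm{TV}}\le2m\Big(1-\frac1{3nm}\Big)^t .
\]
\end{proposition}

\begin{proof}
Let $f$ be increasing. Fix an edge $e$ with $0<a_e<1$, and fix the states of the
other edges. Let $p_+,f_+$ be the conditional probability and the value of $f$ at
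the state $(1,0)$. Define $p_-,f_-$ in the same way at $(0,1)$. At the remaining
states, $g_e=0$ and $f$ lies between $f_-$ and $f_+$. Writing the covariance as a
sum over pairs of states gives
\begin{align*}
\Cov_e(f,g)&\ge\big(2p_+p_-+(1-p_+-p_-)\min(p_+,p_-)\big)(f_+-f_-)\\
&\ge\min(p_+,p_-)\,(f_+-f_-).
\end{align*}
Since $p_+/p_-=z_A/z_B\in[1/2,2]$, this is at least $(p_++p_-)(f_+-f_-)/3$. The
latter is one third of the conditional expectation of $|f(\omega)-f(\omega^e)|$.
For an edge with a single state both quantities vanish. Proposition~\ref{prop:exch}
and (\ref{eq:dir}) now give
\begin{equation}\label{eq:poinc}
\langle f,g\rangle\le3nm\,\langle f,(I-P)g\rangle\qquad\text{for every increasing }f .
\end{equation}

We conclude as in \citet{FGZ}. The function $f_t=P^t\one_{\{\top\}}/\mu(\top)$ is
increasing by Proposition~\ref{prop:mono}. By self-adjointness,
$\Delta_t:=\langle f_t,g\rangle=(P^tg)(\top)$. For $f=f_t$, inequality
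(\ref{eq:poinc}) reads $\Delta_t\le3nm(\Delta_t-\Delta_{t+1})$. As $\Delta_0\le m$,
we obtain
\[
\Delta_t\le m\Big(1-\frac1{3nm}\Big)^t.
\]

If $\omega<\omega'$, then $g(\omega')\ge g(\omega)+1$. The monotone coupling
therefore shows that
\[
\|P^t(\omega,\cdot)-P^t(\top,\cdot)\|_{\mathrm{TV}}\le\Delta_t-(P^tg)(\omega).
\]
Averaging over $\omega\sim\mu$ gives
$\|\mu-P^t(\top,\cdot)\|_{\mathrm{TV}}\le\Delta_t$. Hence
$\|P^t(\omega,\cdot)-\mu\|_{\mathrm{TV}}\le2\Delta_t$ whenever
$(P^tg)(\omega)\ge0$. The other case follows by passing to $\omega^{\EE}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The sampling statement follows from Propositions~\ref{prop:map}
and~\ref{prop:mix}. Let $Z_j$ be the partition function with only the first $j$
edges present, so that $Z_0=4^n$ and $Z_m=\Zp$. The ratio $Z_j/Z_{j-1}$ is the mean
of the $j$-th factor, a variable in $[0,1]$, in the model with $j-1$ edges. By
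Proposition~\ref{prop:map}(i), any two vertices have equal spins with probability
at least $1/4$. So this mean is at least $1/4$. We can thus estimate each ratio
within relative error $\varepsilon/(2m)$, with failure probability at most
$1/(4m)$, from polynomially many samples. Multiplying the estimates gives an FPRAS.
\end{proof}

When $b=aa'$, the partition function is a product of two ferromagnetic Ising
partition functions, and \citet{JS} applies. This completes the positive half of
Theorem~\ref{thm:dich}.

\begin{remark}
A factor with $b<a^2$ cannot be simulated by a ferromagnetic Ising gadget with
terminals $\sigma,\sigma',\tau,\tau'$. By (\ref{eq:rho}) it makes $\sigma\sigma'$
and $\tau\tau'$ negatively correlated, which Griffiths' inequality forbids.
\end{remark}

\begin{remark}
The Swendsen--Wang type chain of \citet{SS} alternately resamples the spins given
$\omega$, and $\omega$ given the spins. Its spectral gap is at least $1/(48nm)$, by
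the comparison method of \citet{Ullrich}. Indeed, resampling the individual edges
given the spins defines commuting orthogonal projections, and their product is at
most their average. So the gap can only decrease if a single uniform edge $e$ is
resampled in each step. Such a step produces the state $(i,j)$ with probability at
least $w_e(i,j)/4$, whereas (\ref{eq:cond}) is at most $4w_e(i,j)$. Finally, $P$ has
gap at least $1/(3nm)$ by Proposition~\ref{prop:mix}.
\end{remark}

\section{Details of the Hardness Proof}
\label{sec:hard}

Let $\psi$ be one of the remaining factors in Theorem~\ref{thm:dich}. Then
$b\ne aa'$. This forces $a'>0$, and hence $\rho_1<1$. It also forces $\rho_2>0$ by
(\ref{eq:rho}), and $a<1$ because $1+b\ge a+a'$. If $a=a'=b$, the model is the
ferromagnetic four-state Potts model. \citet{GJ} proved that the ferromagnetic
$q$-state Potts model is \#BIS-hard for every $q>2$ and every fixed positive
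coupling. Two cases remain:
\begin{itemize}
\item[(I)] $a=a'$ and $a^2<b<a$. Equivalently, $\rho_1=\rho_2$ and
$\rho_1^2<\rho_3<\rho_1$.
\item[(II)] $a>a'$ and $b\ne aa'$. Here $\rho_1>\rho_2$.
\end{itemize}

\subsection{Simulating Two-Spin Couplings}

A model with designated terminals \emph{realizes} a positive function $F$ of the
terminal spins \emph{within} $\delta$ if summing out the other spins gives $F$, up
to an efficiently computable constant and a factor in $[\ee^{-\delta},\ee^\delta]$.
Put $K(s,s')=s\cdot s'=\sigma\sigma'+\tau\tau'$ in case (I), and
$K(s,s')=\sigma\sigma'$ in case (II).

\begin{proposition}\label{prop:sim}
Given $J\ge0$ and $0<\delta<1$, one can construct, in time polynomial in $J$ and
$1/\delta$, a graph with two nonadjacent terminals and the factor $\psi$ on every
edge that realizes $\exp(JK)$ within $\delta$.
\end{proposition}

\begin{proof}
A path of $L$ edges realizes the factor (\ref{eq:rho}) with each $\rho_i$ replaced
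by $\rho_i^L$. For large $L$, its logarithm is $\rho_1^LK+O(\theta^L)$ up to an
additive constant, for some fixed $\theta<\rho_1$. Take
$\lfloor J\rho_1^{-L}\rfloor$ such paths in parallel. The error in the logarithm is
$O(\rho_1^L+J(\theta/\rho_1)^L)$. This is at most $\delta$ for some
$L=O(\ln((J+2)/\delta))$.
\end{proof}

\subsection{Unequal Layers}

\begin{proposition}\label{prop:aniso}
For every $\psi$ in case (II), there is a factor $\chi$ in case (I) whose partition
function reduces to that of $\psi$.
\end{proposition}

\begin{proof}
If $\sigma\sigma'=\epsilon\in\{\pm1\}$, then $\psi(s,s')$ is a fixed constant times
$(1+\epsilon\rho_1)(1+t_\epsilon\tau\tau')$, where
\[
t_+=\frac{1-a}{1+a}\in(0,1),\qquad t_-=\frac{a'-b}{a'+b}\in[0,1].
\]
We have $t_+\ne t_-$ because $b\ne aa'$.

Given a graph, replace each vertex $v$ by two main vertices $v^1,v^2$. For each
edge $uv$, add two vertices $z^1,z^2$ and the paths $u^1z^1v^1$ and $u^2z^2v^2$,
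with the factor $\psi$ on their edges. Impose for the moment that all main vertices
have the same $\sigma$, and that $\sigma_{z^1}=\sigma_{z^2}$ for each edge. Summing
out $z^1$ and $z^2$ leaves a known constant times
\[
\chi=\E\big[(1+t_\epsilon^2\,\tau_{u^1}\tau_{v^1})(1+t_\epsilon^2\,\tau_{u^2}\tau_{v^2})\big],
\]
where $\epsilon$ has probabilities proportional to $(1+\epsilon\rho_1)^4>0$. Regard
$(\tau_{v^1},\tau_{v^2})$ as the spin of $v$. Then $\chi$ is a nonnegative rational
factor of the form (\ref{eq:rho}), with coefficients $\E t_\epsilon^2$,
$\E t_\epsilon^2$ and $\E t_\epsilon^4$. Since
$(\E t_\epsilon^2)^2<\E t_\epsilon^4<\E t_\epsilon^2$, it belongs to case (I).

Now replace each imposed equality by the factor $\exp(J(\sigma\sigma'-1))$. Suppose
there are $N$ main and added vertices. The configurations that violate an equality
have total weight at most $4^N\ee^{-2J}$, while a constant configuration has weight
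one. Thus $J=O(N+\ln(1/\varepsilon))$ gives relative error $\varepsilon$.
Proposition~\ref{prop:sim} realizes these factors with the required accuracy.
\end{proof}

\subsection{Amplifying the Attraction}

From now on $\psi$ is in case (I). It then has the form (\ref{eq:AT}) with both
couplings positive. A \emph{system} is a finite set of sites with spins
$s_v\in\{\pm1\}^2$, in which some disjoint pairs of sites carry $\psi$, and every
pair carries a factor $\exp(J_{uv}\,s_u\cdot s_v)$ with real $J_{uv}\ge0$. Let
$\calC$ be the class of random vectors
\[
X=(X_1,X_2)=\sum_vc_vs_v,
\]
where the $c_v\ge0$ are not all zero and the spins have the Gibbs distribution of a
system. The law of $X$ is invariant under changing the sign of either coordinate
and under exchanging the coordinates. Hence
\begin{equation}\label{eq:cum}
\Lambda(h):=\ln\E\ee^{h\cdot X}
=\frac\nu2|h|^2-\frac{\alpha}{24}(h_1^4+h_2^4)+\frac{\gamma}4h_1^2h_2^2+O(|h|^6),
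\end{equation}
where
\[
\nu=\E X_1^2>0,\qquad\alpha=3\nu^2-\E X_1^4,\qquad\gamma=\Cov(X_1^2,X_2^2).
\]
We use $\alpha$ and $\gamma$ for any random vector with these symmetries. They are
fourth cumulants up to sign, so adding an independent Gaussian vector does not
change them.

Let $S$ be the sum of $N$ independent copies of $X\in\calC$, and reweight its law
by $\exp(\beta|S|^2/(2N))$, where $\beta>0$. The reweighting only adds nonnegative
couplings, so $S\in\calC$. Let $Y$ be an independent standard Gaussian vector in
$\R^2$. Completing the square shows that
\begin{equation}\label{eq:HS}
H=\frac\beta NS+\sqrt{\frac\beta N}\,Y
\quad\text{has density proportional to }\ee^{-NF_\beta(h)},
\qquad F_\beta(h)=\frac{|h|^2}{2\beta}-\Lambda(h).
\end{equation}
The next proposition provides an $X$ for which, as $\beta$ grows, $F_\beta$ becomes
negative somewhere while the origin is still a strict local minimum. This is a
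first-order transition.

\begin{proposition}\label{prop:amp}
There is $X\in\calC$ such that $\gamma>0$ and $\Lambda(h)>\nu|h|^2/2$ for some $h$.
\end{proposition}

\begin{proof}
Let $\calC_+$ consist of the $X\in\calC$ with $\gamma>0$. It is nonempty, since
$X=s+s'$ on a single $\psi$-edge has $\gamma=4(\rho_3-\rho_1^2)>0$. Suppose that
$\Lambda(h)\le\nu|h|^2/2$ for all $X\in\calC_+$ and all $h$. Letting $h_1=h_2\to0$
in (\ref{eq:cum}) gives $\alpha\ge3\gamma>0$ on $\calC_+$. Therefore
\[
R:=\sup_{X\in\calC_+}\frac{\gamma(X)}{\alpha(X)}\in(0,1/3].
\]
We will construct a member of $\calC_+$ with a larger ratio.

For $0\le r\le1/3$ and $\lambda\ge0$, let $\Phi_{r,\lambda}$ have density on $\R^2$
proportional to
\begin{equation}\label{eq:phi4}
\exp\big(-|\varphi|^2/2-\lambda q_r(\varphi)\big),\qquad
q_r(\varphi)=\frac{\varphi_1^4+\varphi_2^4-6r\varphi_1^2\varphi_2^2}{24}\ge0 .
\end{equation}
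Appendix~A shows that, as $\lambda\downarrow0$, its cumulants satisfy
\begin{equation}\label{eq:flow}
\alpha=\lambda+O(\lambda^2),\qquad
\gamma-r\alpha=\tfrac12\,r(1+r)(1+3r)\,\lambda^2+O(\lambda^3).
\end{equation}
We can thus fix $\lambda>0$ such that
\begin{equation}\label{eq:gain}
\gamma(\Phi_{r,\lambda})>R\,\alpha(\Phi_{r,\lambda})>0
\end{equation}
holds for $r=R$. By dominated convergence, (\ref{eq:gain}) also holds for all
$r\le R$ sufficiently close to $R$. Choose $X\in\calC_+$ whose ratio
$r=\gamma(X)/\alpha(X)$ is that close, and scale it so that $\nu=1$.

Put $\theta=(\alpha(X)/\lambda)^{1/2}$, and apply (\ref{eq:HS}) with
$1/\beta=1+\theta N^{-1/2}$. The vector $\theta^{1/2}N^{1/4}H$ has density
proportional to
\[
\exp\big(-|\varphi|^2/2-NF_1(\theta^{-1/2}N^{-1/4}\varphi)\big).
\]
By (\ref{eq:cum}), $NF_1(\theta^{-1/2}N^{-1/4}\varphi)\to\lambda q_r(\varphi)$
pointwise as $N\to\infty$. By our supposition, $F_1\ge0$. Dominated convergence
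shows that all moments of $\theta^{1/2}N^{1/4}H$ tend to those of
$\Phi_{r,\lambda}$.

The vector $\theta^{1/2}N^{1/4}H$ is a positive multiple of $S\in\calC$ plus an
independent Gaussian vector. By (\ref{eq:gain}), $\gamma(S)>R\,\alpha(S)>0$ for
large $N$. This contradicts the definition of $R$.
\end{proof}

The expression $r(1+r)(1+3r)$ in (\ref{eq:flow}) corresponds to the one-loop flow of
the two-component cubic model \citep{Aharony,Rudnick}. Taking a supremum over all
systems means that only one step of this flow has to be controlled.

\subsection{A Many-Body Factor}

Fix $X$ as in Proposition~\ref{prop:amp}. Both of its properties are open
conditions and are invariant under scaling. We may therefore take its couplings
rational and its coefficients $c_v$ integral. This finite system depends only on
$\psi$ and is built into the reduction.

\begin{proposition}\label{prop:hyper}
Fix $d\ge2$. For large $N$ one can construct, in time polynomial in $N$, a system
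with $O(N)$ sites, bounded couplings and $d$ terminals that realizes
\begin{equation}\label{eq:hyper}
1+3\cdot\one[s_1=\dots=s_d]
\end{equation}
within $O(N^{-1/4})$. No $\psi$-edge is incident to a terminal.
\end{proposition}

\begin{proof}
\emph{The ordered phases.} The ratio $2\Lambda(h)/|h|^2$ tends to $\nu$ at the
origin and to zero at infinity. Its supremum $\kappa$ exceeds $\nu$, so its
maximizers form a nonempty compact subset of $\R^2\setminus\{0\}$.

We claim that no maximizer lies on an axis. We use Griffiths' inequality in the
following form \citep{KS}. If the weight of a family of $\pm1$ variables is the
exponential of a polynomial with nonnegative coefficients, then any two polynomials
with nonnegative coefficients have nonnegative covariance. Expanding the
exponentials gives, for $t>0$,
\[
\Cov(\ee^{tX_1},\ee^{tX_2})\ge t^4\gamma/4>0 .
\]
Thus $\Lambda(t,t)>2\Lambda(t,0)$, and the ratio is larger at $(t,t)$ than at
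$(t,0)$. The claim follows by symmetry.

Choose $\delta>0$ such that all maximizers lie in
$\mathcal O=\{h:|h_1|>\delta,\ |h_2|>\delta\}$. The supremum $\kappa'$ of the ratio
outside $\mathcal O$ satisfies $0<\kappa'<\kappa$. Fix rationals
$0<\beta_-<1/\kappa<\beta_+<1/\kappa'$. Since $\Lambda\ge0$, there is $c>0$ such
that, for all $\beta\in[\beta_-,\beta_+]$,
\begin{equation}\label{eq:F}
F_\beta(h)\le\frac{|h|^2}{2\beta_-}\ \text{ on }\R^2,\qquad
F_\beta(h)\ge c|h|^2\ \text{ outside }\mathcal O .
\end{equation}
We may choose $c$ so that the lower bound holds on all of $\R^2$ when
$\beta=\beta_-$. On the other hand, $F_{\beta_+}$ is negative on a nonempty open
set.

\emph{The gadget.} Take the system behind (\ref{eq:HS}). Attach the terminals by the
factor $\exp(\beta N^{-3/4}S\cdot T)$, where $T=s_1+\dots+s_d$. Summing out the
other spins gives the partition function of the system without terminals, multiplied
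by
\begin{equation}\label{eq:G}
G_\beta(T)=\E\exp(\beta N^{-3/4}S\cdot T)
=\ee^{-\beta|T|^2/(2\sqrt N)}\,\E\exp(N^{1/4}T\cdot H).
\end{equation}
By (\ref{eq:F}), $\int\ee^{-NF_\beta}\ge2\pi\beta_-/N$. Substituting $h=z/\sqrt N$
and using the lower bound in (\ref{eq:F}), we get
\begin{equation}\label{eq:dis}
\E\big[\,|\exp(N^{1/4}T\cdot H)-1|\,;\ H\notin\mathcal O\big]=O(N^{-1/4}),
\end{equation}
uniformly in $\beta\in[\beta_-,\beta_+]$. By the sign symmetries, the contribution
of $\mathcal O$ is
\[
M(T)=\E\big[\cosh(N^{1/4}T_1H_1)\cosh(N^{1/4}T_2H_2)\,;\ H\in\mathcal O\big].
\]
Therefore
\begin{equation}\label{eq:split}
\E\exp(N^{1/4}T\cdot H)=1-M(0)+M(T)+O(N^{-1/4}).
\end{equation}
Put $T^*=(d,d)$. If all terminals agree, then $G_\beta(T)=G_\beta(T^*)$. Otherwise
$|T_i|\le d-2$ for some $i$, and so
\begin{equation}\label{eq:mis}
M(T)\le2\exp(-2\delta N^{1/4})\,M(T^*).
\end{equation}
The same bound holds for $T=0$.

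\emph{The choice of $\beta$.} At $\beta_-$, estimate (\ref{eq:dis}) holds without
the restriction on $H$, so $G_{\beta_-}(T^*)\to1$. At $\beta_+$, the integral
$\int\ee^{-NF_\beta}$ grows exponentially, so the probability of $H\in\mathcal O$
tends to one. Hence $G_{\beta_+}(T^*)\to\infty$. By continuity, for large $N$ some
$\beta\in[\beta_-,\beta_+]$ has $G_\beta(T^*)=4$.

Since $|S|=O(N)$, the derivative of $\ln G_\beta(T^*)$ in $\beta$ is $O(N)$. A grid
of mesh $N^{-2}$ therefore contains a value of $\beta$ with
$G_\beta(T^*)=4+O(1/N)$. We can find such a value in polynomial time. Indeed, $S$
takes $O(N^2)$ integer values, and its law before reweighting is an $N$-fold
convolution. So $G_\beta$ and the partition function without terminals can be
evaluated to any inverse polynomial relative accuracy.

For this $\beta$, equations (\ref{eq:G}) and (\ref{eq:split}) give $M(T^*)=O(1)$.
Then (\ref{eq:G}), (\ref{eq:split}) and (\ref{eq:mis}) give
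$G_\beta(T)=1+O(N^{-1/4})$ whenever the terminals do not all agree.
\end{proof}

\begin{proof}[Proof of hardness in Theorem~\ref{thm:dich}]
By Proposition~\ref{prop:aniso}, it suffices to treat case (I). We use the following
theorem of \citet{Cai}. Fix $\Delta\ge3$ and
$z>(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$. Then it is \#BIS-hard to approximate
$\sum_Iz^{|I|}$, where $I$ ranges over the independent sets of a bipartite graph of
maximum degree at most $\Delta$. We take $\Delta=4$ and $z=3>27/16$.

Let such a graph have sides $V_1,V_2$ and neighborhoods $\Gamma(\cdot)$. We may
assume that it has no isolated vertices. Take a spin $s_0$, and a spin $s_v$ for
each $v\in V_2$. For each $u\in V_1$, place the factor (\ref{eq:hyper}) on $s_0$ and
the spins of $\Gamma(u)$. Its arity is between two and five. Expanding the product
of these factors, we find that the partition function equals
\[
4\sum_{I_1\subseteq V_1}3^{|I_1|}\,4^{|V_2\setminus\Gamma(I_1)|}=4\sum_I3^{|I|}.
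\]
Replace each factor by the system of Proposition~\ref{prop:hyper}, with $N$ a large
multiple of $(|V_1|/\varepsilon)^4$. Then replace each of the polynomially many
two-spin couplings by the graph of Proposition~\ref{prop:sim}, with a sufficiently
small inverse polynomial $\delta$. The result is a simple graph of polynomial size
with the factor $\psi$ on every edge. Its partition function equals
$\sum_I3^{|I|}$, up to a computable constant and a factor in
$[\ee^{-\varepsilon/4},\ee^{\varepsilon/4}]$. This is an approximation-preserving
reduction.
\end{proof}

\section{Extensions to Related Models}
\label{sec:ext}

The four-state Villain model has the factor
$\psi(y)=\sum_{j\in\ZZ}\exp(-c(y+4j)^2)$ on $\ZZ/4\ZZ$, before normalization. By
Poisson summation, its DFT is proportional to the same factor with $c$ replaced by
$\pi^2/(16c)$. It is thus doubly nonnegative. For $c\ge\pi/4$,
\[
\psi(0)\psi(2)<3\ee^{-4c}<\ee^{-2c}<\psi(1)^2 .
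\]
By (\ref{eq:rho}), the inequality $\psi(0)\psi(2)<\psi(1)^2$ is preserved by the
DFT, so it holds for all $c>0$. The Villain model therefore lies in $\calT$ at every
temperature.

Theorem~\ref{thm:alg} also applies to some larger alphabets. A \emph{Lipschitz
function} on a connected graph is an integer function on the vertices that vanishes
at a fixed root and changes by at most one along each edge. Give it the weight
$a^\ell$, where $\ell$ is the number of edges along which it changes.

\begin{proposition}
Let $0\le a\le1/2$ be rational, and let $\G$ range over connected graphs whose
integer cycle space is generated by triangles. Then weighted Lipschitz functions can
be approximately sampled in polynomial time, and their total weight has an FPRAS.
For every $q\ge4$, the same holds for the model on $\ZZ/q\ZZ$ with $\psi(0)=1$,
$\psi(\pm1)=a$ and $\psi=0$ elsewhere.
\end{proposition}

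\begin{proof}
In a configuration of positive weight, the increments along the edges lie in
$\{0,\pm1\}$. Around a triangle they sum to a multiple of $q$ of absolute value at
most three, hence to zero. So they sum to zero around every cycle, and they are the
increments of a unique Lipschitz function. This correspondence is $q$-to-one and
preserves the weights. For $q=4$ we have $(a,0)\in\calT$, and
Theorem~\ref{thm:alg} applies.
\end{proof}

The hypothesis holds for the graph of any finite simply connected simplicial
complex, in any dimension.

\section{Conclusion}

We determined which four-state models with nonnegative primal and dual factors have
an FPRAS on all graphs, assuming that \#BIS has none. Together with the known results
for the Ising and Potts models, this settles all alphabets of size at most four. The
new tractable family consists of two identical Ising layers that repel each other.
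The equality of the layers permits the exchange in the dual domain, and their
repulsion makes the dynamics monotone. The hardness results show that neither
property can be dropped.

Our results do not cover factors whose DFT has negative entries. They also leave open
the clock model with $q\ge5$ on general graphs, for which we know no analogue of
Proposition~\ref{prop:exch}.

\section*{Appendix A: Cumulants of the quartic model}

We prove (\ref{eq:flow}). Write $q=q_r$, and let $Y$ be a standard Gaussian vector in
$\R^2$. Since $q\ge0$, the moments of (\ref{eq:phi4}) are smooth functions of
$\lambda\in[0,\infty)$, and their Taylor coefficients are found by differentiating
under the integral. Up to a term independent of $h$, the cumulant generating function
is
\begin{equation}\label{eq:cgf}
\frac{|h|^2}2+\ln\E\ee^{-\lambda q(h+Y)}
=\frac{|h|^2}2-\lambda\bar q(h)+\frac{\lambda^2}2\Var q(h+Y)+O(\lambda^3),
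\end{equation}
where the expansion holds for each Taylor coefficient in $h$, and
\[
\bar q(h)=\E q(h+Y)=q(h)+\frac{1-r}4|h|^2+\text{const}.
\]
The Hermite expansion gives $\Var q(h+Y)=\sum_{j\ge1}\|\nabla^j\bar q(h)\|^2/j!$,
where $\|\cdot\|^2$ is the sum of the squares of the entries. Only $j=1$ and $j=2$
contribute terms of degree four in $h$. For $j=1$ the contribution is
$(1-r)\,h\cdot\nabla q=4(1-r)q$. For $j=2$ we use
\[
\nabla^2q=\frac12\begin{pmatrix}h_1^2-rh_2^2&-2rh_1h_2\\-2rh_1h_2&h_2^2-rh_1^2\end{pmatrix},
\]
and the contribution is
\[
\tfrac12\|\nabla^2q\|^2=\tfrac18\big((1+r^2)(h_1^4+h_2^4)+(8r^2-4r)h_1^2h_2^2\big).
\]
Put $\lambda'=\lambda-2(1-r)\lambda^2$. Comparing the quartic part of (\ref{eq:cgf})
with (\ref{eq:cum}) yields
\[
\alpha=\lambda'-\tfrac32(1+r^2)\lambda^2+O(\lambda^3),\qquad
\gamma=r\lambda'+(2r^2-r)\lambda^2+O(\lambda^3).
\]
Hence $\gamma-r\alpha=\tfrac12r(1+4r+3r^2)\lambda^2+O(\lambda^3)$, which is
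(\ref{eq:flow}).

\begin{thebibliography}{99}

\bibitem[Aharony(1973)]{Aharony}
A.~Aharony. Critical behavior of anisotropic cubic systems.
\emph{Physical Review B}, 8, 1973.

\bibitem[Al-Bashabsheh and Mao(2011)]{AM}
A.~Al-Bashabsheh and Y.~Mao. Normal factor graphs and holographic transformations.
\emph{IEEE Transactions on Information Theory}, 57, 2011.

\bibitem[Ashkin and Teller(1943)]{AT}
J.~Ashkin and E.~Teller. Statistics of two-dimensional lattices with four components.
\emph{Physical Review}, 64, 1943.

\bibitem[Cai et~al.(2016)]{Cai}
J.-Y. Cai, A.~Galanis, L.~A. Goldberg, H.~Guo, M.~Jerrum, D.~\v{S}tefankovi\v{c}, and
E.~Vigoda. \#BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the
tree non-uniqueness region. \emph{Journal of Computer and System Sciences}, 82, 2016.

\bibitem[Chayes and Machta(1997)]{CM}
L.~Chayes and J.~Machta. Graphical representations and cluster algorithms I. Discrete
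spin systems. \emph{Physica A}, 239, 1997.

\bibitem[Feng et~al.(2026)]{FGZ}
W.~Feng, H.~Guo, and Y.~Zhang. An $\widetilde O(n^2)$-time sampler for zero-field
ferromagnetic Ising models. arXiv:2609.26197, 2026.

\bibitem[Forney(2001)]{Forney}
G.~D. Forney, Jr. Codes on graphs: normal realizations.
\emph{IEEE Transactions on Information Theory}, 47, 2001.

\bibitem[Galanis et~al.(2016)]{GGJ}
A.~Galanis, L.~A. Goldberg, and M.~Jerrum. Approximately counting $H$-colorings is
\#BIS-hard. \emph{SIAM Journal on Computing}, 45, 2016.

\bibitem[Goldberg and Jerrum(2012)]{GJ}
L.~A. Goldberg and M.~Jerrum. Approximating the partition function of the ferromagnetic
Potts model. \emph{Journal of the ACM}, 59, 2012.

\bibitem[Grimmett and Janson(2009)]{GrJ}
G.~Grimmett and S.~Janson. Random even graphs.
\emph{Electronic Journal of Combinatorics}, 16, 2009.

\bibitem[Guo and Jerrum(2018)]{GuoJ}
H.~Guo and M.~Jerrum. Random cluster dynamics for the Ising model is rapidly mixing.
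\emph{Annals of Applied Probability}, 28, 2018.

\bibitem[Huijben et~al.(2023)]{HPR}
J.~Huijben, V.~Patel, and G.~Regts. Sampling from the low temperature Potts model through
a Markov chain on flows. \emph{Random Structures \& Algorithms}, 62, 2023.

\bibitem[Jerrum and Sinclair(1993)]{JS}
M.~Jerrum and A.~Sinclair. Polynomial-time approximation algorithms for the Ising model.
\emph{SIAM Journal on Computing}, 22, 1993.

\bibitem[Kelly and Sherman(1968)]{KS}
D.~G. Kelly and S.~Sherman. General Griffiths' inequalities on correlations in Ising
ferromagnets. \emph{Journal of Mathematical Physics}, 9, 1968.

\bibitem[Khodabandeh and Molkaraie(2026)]{KM}
B.~Khodabandeh and M.~Molkaraie. Accelerated random-sweep Gibbs sampling for Gaussian
graphical models via dual normal factor graphs. arXiv:2607.28706, 2026.

\bibitem[Miao(2026)]{Miao}
T.~Miao. Near-linear-time sampling of the ferromagnetic Ising model at the tree
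uniqueness threshold. arXiv:2611.04786, 2026.

\bibitem[Molkaraie(2022)]{Mol}
M.~Molkaraie. Mappings for marginal probabilities with applications to models in
statistical physics. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[Pfister and Velenik(1997)]{PV}
C.-E. Pfister and Y.~Velenik. Random-cluster representation of the Ashkin--Teller model.
\emph{Journal of Statistical Physics}, 88, 1997.

\bibitem[Rudnick(1978)]{Rudnick}
J.~Rudnick. First-order transition induced by cubic anisotropy.
\emph{Physical Review B}, 18, 1978.

\bibitem[Salas and Sokal(1996)]{SS}
J.~Salas and A.~D. Sokal. Dynamic critical behavior of a Swendsen--Wang-type algorithm
for the Ashkin--Teller model. \emph{Journal of Statistical Physics}, 85, 1996.

\bibitem[Simon and Griffiths(1973)]{SG}
B.~Simon and R.~B. Griffiths. The $(\phi^4)_2$ field theory as a classical Ising model.
\emph{Communications in Mathematical Physics}, 33, 1973.

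\bibitem[Ullrich(2014)]{Ullrich}
M.~Ullrich. Swendsen--Wang is faster than single-bond dynamics.
\emph{SIAM Journal on Discrete Mathematics}, 28, 2014.

\bibitem[Wiseman and Domany(1993)]{WD}
S.~Wiseman and E.~Domany. Cluster method for the Ashkin--Teller model.
\emph{Physical Review E}, 48, 1993.

\end{thebibliography}

\end{document}
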